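\documentclass[a4paper,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{myDef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\setcitestyle{authoryear,open={(},close={)}}

\begin{document}

\begin{frontmatter}
\title{\bf How often can cooperation break down in the hybrid pollution-control game?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the two-season pollution-control game of Wu, Tur and Ye with $n$ players, allowing optimal emissions to reach zero. For every pair of distinct seasons, it is proved that the largest possible number of times per period that the grand coalition loses and regains stability is $2n^2-O(n^{3/2})$. With two farsighted players the largest number is $4n-O(1)$. Games with two farsighted and at most $k$ myopic players realize arbitrary values of the surplus of cooperation at any $k$ dates of the period. For the original three-player game, a condition for strong time-consistency is obtained with the best constant valid for all environments; it always holds when emissions are interior. When production can halt, two seasons that separately support cooperation can together destroy it at every date, and conversely.
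\end{abstract}
\end{frontmatter}

\section{Introduction}

An agreement on emissions has to remain attractive to its members all year, although the capacity of nature to absorb pollution varies with the season.

Pollution control with a periodically switching decay rate is studied in \citep{GSB}. In \citep{WTY}, it is turned into a game with two farsighted players and one myopic player. The \emph{sustainably-cooperative optimality principle} introduced there consists of the allocations under which nobody gains by leaving the grand coalition. Assuming interior emissions, that paper proposes to decide non-emptiness at all dates by one inequality, evaluated at a switching date. Its model and strategy formulas also permit a player to halt production, but this case is set aside. The extension to $n$ players is left for future work.

The underlying notion is the internal stability of \citep{dA}, combined with transfers \citep{EF,Weikard}. Stability with two developed countries and one developing country is examined in \citep{SP}; see \citep{GPRZ} for a recent review. Non-negativity of emissions is treated in a static game in \citep{RU06}. In \citep{RU07}, membership changes over time with the pollution stock. In the present model the stock has no effect on stability, and all changes come from the calendar. We know of no earlier bound on the number of such changes.

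We ask how far the results of \citep{WTY} can be extended:

1. With only two seasons, how many times per period can stability be lost and regained?

2. Can stability at all dates be certified by testing a few fixed dates?

3. What is the strongest conclusion available for three players?

The answers below hold for every discount rate and every pair of distinct seasons, however close their decay rates are.

1. With $n$ players, of whom $m\ge2$ are farsighted, the largest number of breakdowns per period lies between $2(m-1)(n-4\sqrt m-19)$ and $2m(n-1)+2$. It is therefore $(2+o(1))mn$ as $m\to\infty$. For $m=2$ it is $4n-O(1)$. This is the main result (Theorem \ref{th:main}).

2. The surplus of cooperation can be prescribed at any $k$ dates of the period, using at most $k+2$ players. Hence no finite set of test dates works for all games (Theorem \ref{th:dates}).

3. For three players, one inequality on the myopic player implies strong time-consistency. It is implied by interior emissions, which strengthens and corrects conclusions of \citep{WTY} (Proposition \ref{pr:strong}). Without it, alternating the seasons can reverse the verdict of both seasons taken separately (Proposition \ref{pr:par}).

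The last effect is an instance of Parrondo's paradox \citep{HA}, known in population dynamics from \citep{BL,NK}. All our counterexamples use halts of production, and Remark \ref{rem:int} shows that they must.

Section 2 states the model, and Section 3 derives the strategies. Section 4 computes the surplus of cooperation. Section 5 proves the results on stability, Section 6 gives numerical examples, and Section 7 concludes.

\section{The model}

Player $i\in N=\{1,\dots,n\}$ chooses a measurable emission rate $v_i(t)\in[0,b_i]$. The pollution stock satisfies
\begin{equation}\label{eq:state}
\dot z=\sum_{i\in N}\xi_iv_i-\delta(t)z,\qquad z(0)=z_0.
\end{equation}
Here $\delta$ has period $T$, equals $\delta_1>0$ on $[0,\tau T)$ and equals $\delta_2>0$ on $[\tau T,T)$, with $0<\tau<1$. In the subgame starting at date $t$, player $i$ receives
\begin{equation}\label{eq:pay}
K_i=\int_t^\infty e^{-\rho(s-t)}\big[a_iv_i(b_i-v_i/2)-q_iz\big]\,ds,
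\end{equation}
where $\rho,a_i,b_i,\xi_i>0$. There are $m\ge1$ \emph{farsighted} players, with $q_i>0$. The others are \emph{myopic}, with $q_i=0$. Dividing all payoffs by a constant, we assume that $\sum_iq_i=1$. The game of \citep{WTY} has $n=3$ and $m=2$.

The \emph{environment} $(\delta_1,\delta_2,\tau,T,\rho)$ is fixed and arbitrary, subject to $\delta_1\ne\delta_2$. Put $s_i=\rho+\delta_i$, $s_-=\min(s_1,s_2)$ and $s_+=\max(s_1,s_2)$. We write $x_+=\max(x,0)$ for the positive part of an expression $x$.

Consider the subgame starting at date $t$ on the cooperative trajectory. Let $V(t)$ be the maximal joint payoff. Let $D_i(t)$ be the equilibrium payoff of player $i$ under the coalition structure $\{\{i\},N\setminus\{i\}\}$.

\begin{myDef}
The \textbf{sustainably-cooperative optimality principle} \citep{WTY} is
\[
Z(t)=\Big\{\zeta\in\mathbb R^n:\ \sum_i\zeta_i=V(t),\quad \zeta_i\ge D_i(t)\ \text{for all } i\Big\}.
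\]
The \textbf{surplus of cooperation} is $S(t)=V(t)-\sum_iD_i(t)$.
\end{myDef}

The grand coalition is \emph{stable} at date $t$ if $Z(t)\neq\emptyset$, that is, if $S(t)\ge0$. We shall see that $S$ is continuous and $T$-periodic.

\begin{myDef}
A \textbf{breakdown} is a connected component of $\{t:S(t)<0\}$ on the circle $\mathbb R/T\mathbb Z$, other than the whole circle. For the given environment, $W(n,m)$ is the largest number of breakdowns in a game with $n$ players, exactly $m$ of whom are farsighted.
\end{myDef}

\section{Players' strategies under different coalition structures}

Define
\[
h(t)=\int_t^\infty e^{-\int_t^s(\rho+\delta(r))\,dr}\,ds,\qquad u(t)=\frac1{h(t)},\qquad
\kappa_j=\frac{\xi_j^2}{a_j},\qquad c_j=\frac{a_jb_j}{\xi_j}.
\]
Thus $h$ is the social cost of a unit of pollution. We call $\kappa_j$ the \emph{weight} of player $j$ and $c_j$ the \emph{halting price}. They can be any positive numbers: take $\xi_j=1$, $a_j=1/\kappa_j$ and $b_j=\kappa_jc_j$.

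The function $u$ is continuous and $T$-periodic, and $s_-<u<s_+$. Away from the switching dates,
\begin{equation}\label{eq:u}
\dot h=(\rho+\delta)h-1,\qquad \dot u=u(u-\rho-\delta).
\end{equation}
So $\dot u>0$ in one season and $\dot u<0$ in the other. The range of $u$ is an interval $I=[u_-,u_+]\subset(s_-,s_+)$. Its endpoints are attained at the switching dates, and each interior point is visited twice per period.

The next lemma is the standard reduction for linear-state games \citep{DJLS}.

\begin{lemma}\label{le:strat}
Write $v_j=b_j-\xi_j\omega_j/a_j$, with $\omega_j\in[0,c_j]$. Then
\begin{equation}\label{eq:red}
K_i=K_i^0+\int_t^\infty e^{-\rho(s-t)}\Big[q_ih\sum_j\kappa_j\omega_j-\frac{\kappa_i\omega_i^2}{2}\Big]ds,
\end{equation}
where $K_i^0$ does not depend on the controls. Whatever the open-loop controls of the outsiders, the optimal controls of a coalition $C$ are, almost everywhere,
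\begin{equation}\label{eq:opt}
\omega_j(s)=\min\Big(h(s)\sum_{i\in C}q_i,\ c_j\Big),\qquad j\in C.
\end{equation}
\end{lemma}

\begin{proof}
Solving \eqref{eq:state} and changing the order of integration gives
\[
\int_t^\infty e^{-\rho(s-t)}z(s)\,ds=h(t)z(t)+\int_t^\infty e^{-\rho(s-t)}h(s)\sum_j\xi_jv_j(s)\,ds.
\]
Also $\xi_jv_j=\xi_jb_j-\kappa_j\omega_j$ and $a_jv_j(b_j-v_j/2)=(a_jb_j^2-\kappa_j\omega_j^2)/2$. This proves \eqref{eq:red}. Summing over $C$ and maximizing pointwise gives \eqref{eq:opt}.
\end{proof}

Hence every coalition structure has a unique open-loop equilibrium. The standing assumption of \citep{WTY}, which we call \emph{interior emissions}, is that $c_ju_-\ge1$ for all $j$.

\section{Dynamics of the surplus of cooperation}

For $x\ge0$, define the \emph{kernel} of player $j$ by
\begin{equation}\label{eq:f}
f_j(x)=\sum_{i\ne j}q_i(x-1+q_i)_+-\frac12(x-q_j)_+^2+\frac12(x-1)_+^2.
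\end{equation}

\begin{lemma}\label{le:S}
The surplus does not depend on the stock, and
\begin{equation}\label{eq:S}
S(t)=\int_t^\infty e^{-\rho(s-t)}h(s)^2g(u(s))\,ds,\qquad g(u)=\sum_j\kappa_jf_j(c_ju).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(p,c)=\max_{0\le\omega\le c}(p\omega-\omega^2/2)=pc-c^2/2+(c-p)_+^2/2$. The terms $K_i^0$ cancel in $S$. By Lemma \ref{le:strat}, the remaining integrand of $V$ is $\sum_j\kappa_j\phi(h,c_j)$, and that of $D_i$ is
\[
\kappa_i\phi(q_ih,c_i)+q_ih\sum_{j\ne i}\kappa_j\min((1-q_i)h,c_j).
\]
With $x=c_j/h$, the coefficient of $\kappa_jh^2$ in the integrand of $S$ is therefore
\[
\phi(1,x)-\phi(q_j,x)-\sum_{i\ne j}q_i\min(1-q_i,x).
\]
Substituting $\min(1-q_i,x)=x-(x-1+q_i)_+$ gives \eqref{eq:f}.
\end{proof}

We record some consequences of \eqref{eq:f}. The kernel vanishes on $[0,q_j]$. It is constant on $[1,\infty)$, with value
\begin{equation}\label{eq:f1}
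f_j(1)=\sum_{i\ne j}q_i^2-\frac12(1-q_j)^2.
\end{equation}
The last two terms of \eqref{eq:f} form a concave function with $1$-Lipschitz derivative. Each farsighted $i\ne j$ adds a convex \emph{corner} at $x=1-q_i$. We call the corners and the points $q_j$ and $1$ the \emph{knots} of $f_j$. Away from the knots, $f_j''=-1$ on $(q_j,1)$ and $f_j''=0$ elsewhere.

\begin{remark}\label{rem:int}
With interior emissions, $g$ is constant on $I$. Then $S$ has the sign of $\sum_j\kappa_jf_j(1)$ at every date. This number does not depend on the environment, and there are no breakdowns.
\end{remark}

To construct examples we need to prescribe linear functionals of $g$, although the weights must be positive. The next lemma makes this possible.

\begin{lemma}\label{le:cone}
Fix $u_0\in(u_-,u_+)$. Let $\Lambda=(\Lambda_1,\dots,\Lambda_d)$ consist of functionals of the form $\psi\mapsto\int_I\psi\,d\nu+\gamma\psi'(u_0)$, with $\nu$ a finite signed measure, that are linearly independent on $C^1(I)$. Let $f=f_j$. Let $\mathcal F$ be the set of functions $u\mapsto f(cu)$ such that $c>0$ and $cu_0$ is not a knot. Assume one of the following:
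\begin{itemize}
\item[(a)] $f(1)>0$, and $q_j<1-q_i$ for all $i\ne j$;
\item[(b)] there are two farsighted players with shares $q_i=1/2$, player $j$ is myopic, and the constant function $1$ is added to $\mathcal F$.
\end{itemize}
Then every vector of $\mathbb R^d$ is a non-negative combination of at most $d$ vectors $\Lambda(\psi)$ with $\psi\in\mathcal F$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem for cones, it suffices to show that $\Lambda(\mathcal F)$ generates $\mathbb R^d$ as a convex cone. Otherwise, some non-trivial linear combination $\lambda$ of the $\Lambda_l$ is non-negative on $\mathcal F$. Put $\chi(c)=\lambda(f(c\,\cdot))\ge0$, which is defined for all but finitely many $c$, and
\[
M(\sigma)=\int_0^\infty f(x)x^{-1-\sigma}\,dx.
\]
This integral converges absolutely and is continuous for $0<\sigma<\bar\sigma$, where $\bar\sigma=2$ if $q_j=0$ and $\bar\sigma=\infty$ otherwise. Fubini's theorem, with an integration by parts for the derivative term, gives
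\begin{equation}\label{eq:mellin}
\int_0^\infty\chi(c)c^{-1-\sigma}\,dc=M(\sigma)\,\lambda(u^\sigma).
\end{equation}

In case (a), $M(\sigma)\to+\infty$ as $\sigma\downarrow0$, because $f(1)>0$. Moreover, $f(x)=-(x-q_j)_+^2/2$ on $[0,x_1]$ for some $x_1>q_j$. As $\sigma\uparrow\bar\sigma$, the contribution of $[0,x_1]$ to $x_1^{1+\sigma}M(\sigma)$ tends to $-\infty$, while the rest stays bounded. So $M$ has a zero, and \eqref{eq:mellin} forces $\chi=0$ almost everywhere.

In case (b),
\begin{equation}\label{eq:half}
f(x)=-\tfrac12\min\big(x,(1-x)_+\big)^2.
\end{equation}
Now \eqref{eq:mellin} also holds at $\sigma=0$. There $M(0)<0$ and $\lambda(1)\ge0$, so again $\chi=0$ almost everywhere.

In both cases $M(\sigma)\ne0$ for small $\sigma>0$. By \eqref{eq:mellin}, the entire function $\sigma\mapsto\lambda(u^\sigma)$ vanishes on an interval, hence everywhere. Thus $\lambda$ annihilates the polynomials, which are dense in $C^1(I)$. This contradicts linear independence.
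\end{proof}

\section{Stability of cooperation}

\subsection{The number of breakdowns}

\begin{theorem}\label{th:main}
For every environment with $\delta_1\ne\delta_2$ and all $2\le m\le n$,
\begin{equation}\label{eq:main}
2(m-1)(n-4\sqrt m-19)\ \le\ W(n,m)\ \le\ 2m(n-1)+2.
\end{equation}
In particular, $\max_mW(n,m)=2n^2-O(n^{3/2})$. Moreover:
\begin{itemize}
\item[(i)] $4n-40\le W(n,2)\le4n-2$;
\item[(ii)] if $m\ge4$ and $u_+/u_-\le7/6$, then $W(n,m)\le2(m-1)n+2$.
\end{itemize}
\end{theorem}

The function $g$ has a corner at $u=(1-q_i)/c_j$ for each farsighted $i$ and each $j\neq i$. Only $O(n)$ parameters are available, so the corners cannot be placed one by one. For the lower bound we make their logarithms an arithmetic progression. Their sum then approximates a parabola, and cancelling that parabola leaves an oscillation. The absent corners $i=j$ would destroy the approximation, so we gather them in a few short blocks and repair each block.

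\begin{proof}
\textbf{Upper bounds.}
Let $g$ have $J$ corners in the interior of $I$, and let there be $k$ breakdowns. On a breakdown, $e^{-\rho t}S(t)$ is negative, and it vanishes at both ends. Its derivative is $-e^{-\rho t}h^2g(u)$. So $g(u(t))$ is positive at some date of the breakdown and negative at a later one.

These $k$ positive dates cut the circle into $k$ arcs. On each arc, $g(u(t))$ is positive at the ends and negative somewhere inside. At most two arcs have a switching date in their interior. On any other arc $u$ is monotone and $g$ is not concave on its image, so $u$ passes a corner inside the arc. Each corner is passed twice per period. Hence $k\le2J+2$. Since $J\le m(n-1)$, this gives the upper bounds in \eqref{eq:main} (also for $m=1$) and in (i).

For (ii), suppose first that all $q_i\le1/3$. On $[0,1]$,
\[
f_j(x)\le(1-q_j)(x-\tfrac23)_+-\tfrac12(x-q_j)_+^2.
\]
The right side is non-positive on $[0,2/3]$. On $[2/3,1]$ it increases to the value $(1-q_j)(3q_j-1)/6\le0$. Thus $g\le0$ and $k=0$. Otherwise, one farsighted player has $q_i>1/3$, and another has $q_{i'}<2/9$ because $m\ge4$. Then $(1-q_{i'})/(1-q_i)>7/6$. So no player contributes $m$ corners in $I$, and $J\le(m-1)n$.

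\medskip
\textbf{Lower bound in \eqref{eq:main}.}
Put
\[
\ell=m-1,\qquad r=\lceil\sqrt\ell\,\rceil,\qquad p=\Big\lfloor\frac{n-16-2r}{r}\Big\rfloor,\qquad L=r\ell p.
\]
Then $r(p-1)\ge n-15-4r\ge n-4\sqrt m-19$. So we may assume $p\ge2$, and it suffices to produce $2r\ell(p-1)$ breakdowns.

Fix $u_0\in(u_-,u_+)$. The game will depend on a small $\eta>0$. We use the coordinate $y$ defined by $u=u_0e^{\eta y}$. All estimates are for $\eta\to0$ with $n$ and $m$ fixed, uniformly in $y\in[0,L]$.

\smallskip
\emph{Step 1: shares.} Relabel the players as $*,0,1,\dots,n-2$. Let $\theta=1/(4\ell)$ and
\[
q_i=1-(1-\theta)e^{\eta ri}\quad(0\le i<\ell),\qquad q_*=1-\sum_{i<\ell}q_i.
\]
The other players are myopic. We have $q_i=\theta+O(\eta)$ and $q_*=3/4+O(\eta)$, so exactly $m$ players are farsighted for small $\eta$.

\smallskip
\emph{Step 2: grid players.} These are the players $j<rp$. Write $j=r\beta+\alpha$ with $0\le\alpha<r$, and set
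\[
o_j=r\ell\beta+\alpha,\qquad c_j=\frac{1-\theta}{u_0}\,e^{-\eta(o_j+1/2)},\qquad \kappa_j=\frac1{\theta(1-\theta)}.
\]
For $0\le i<\ell$ and $i\ne j$, the corner $(i,j)$ lies exactly at $y=ri+o_j+\frac12$. Its term in $g$ is
\begin{equation}\label{eq:hinge}
\kappa_jq_i(c_ju-1+q_i)_+=\eta\,(y-ri-o_j-\tfrac12)_++O(\eta^2).
\end{equation}
The map $(i,j)\mapsto ri+o_j=\alpha+ri+r\ell\beta$ is a bijection onto $\{0,\dots,L-1\}$ when the pairs $i=j$ are included. So the corners occupy each half-integer of $[0,L]$ once, except for the positions belonging to $i=j$.

Group the missing positions by $\beta$. There are at most $\lceil\ell/r\rceil\le r$ non-empty groups. If group $\beta$ has $n_\beta\le r$ members, they are
\[
r(\ell+r)\beta+(r+1)\alpha+\tfrac12,\qquad 0\le\alpha<n_\beta.
\]
They lie in the block $E_\beta=[r(\ell+r)\beta,\ r(\ell+r)\beta+rn_\beta]$. The blocks have integer endpoints and total length at most $r\ell$. Call an integer $k\in[0,L-1]$ \emph{good} if $(k,k+1)$ meets no block. At least $r\ell(p-1)$ integers are good.

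\smallskip
\emph{Step 3: repair players.} We replace the counting measure of each group by a positive measure with at most two atoms and the same moments of orders $0,1,2$. A group with one point is kept as it is. For a larger group, let $x_0$ be its least point and $M_k=\sum(x-x_0)^k$, summed over the group. Put mass $M_1^2/M_2$ at $x_0+M_2/M_1$, and mass $n_\beta-M_1^2/M_2$ at $x_0$. The latter mass is non-negative by the Cauchy--Schwarz inequality. Both atoms lie in the convex hull of the group.

To each atom, of mass $\mu>0$ at the point $x\ge1/2$, assign a new player $j\ne*$ with
\[
c_j=\frac{1-q_*}{u_0}\,e^{-\eta x},\qquad \kappa_j=\frac{16\mu}{3}.
\]
The corner $(*,j)$ lies at $y=x$, and its term in $g$ is $\eta\mu(y-x)_++O(\eta^2)$.

No other corners of these players are near $u_0$. Indeed, for a grid player $c_ju\to1-\theta\ge3/4$, so the term with $i=*$ is affine in $u$. For a repair player $c_ju\to1/4$, so the terms with $i\ne*$ vanish. The concave part of each kernel differs from its tangent at $u_0$ by $O(\eta^2)$.

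At least $n-1-rp-2r\ge15$ players other than $*$ remain. Eight of them are therefore all myopic or all farsighted. At most eight of these will serve as \emph{balancing players} in Step 4. Every other remaining player, including $*$, gets $\kappa_j=1$ and $c_j=1/u_-$, and so contributes a constant on $I$.

Let $g_0$ be the contribution to $g$ of all players except the balancing ones. We have shown that
\begin{equation}\label{eq:g0}
g_0(u)-g_0(u_0)-g_0'(u_0)(u-u_0)=\eta\int(y-x)_+\,d\nu(x)+O(\eta^2).
\end{equation}
Here $\nu$ is obtained from the counting measure $\nu_0$ on $\{\frac12,\dots,L-\frac12\}$ by the replacements above. It does not depend on $\eta$.

\smallskip
\emph{Step 4: balancing players.} Let $t_1<t_2<t_1+T$ be dates with $u=u_0$ and $\dot u(t_1)>0>\dot u(t_2)$. Put $t_3=t_1+T$ and define
\[
\Lambda_a(\psi)=\int_{t_a}^{t_{a+1}}e^{-\rho t}h^2\psi(u(t))\,dt\quad(a=1,2),\qquad
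\Lambda_3(\psi)=\psi(u_0),\qquad \Lambda_4(\psi)=\psi'(u_0).
\]
The first two functionals have positive densities on $(u_0,u_+)$ and on $(u_-,u_0)$, respectively, and vanish elsewhere. So the four are linearly independent.

At $\eta=0$ the eight reserved players have a common kernel $f$. It satisfies condition (a) of Lemma \ref{le:cone}. Indeed, $f(1)\ge9/16-1/2>0$ by \eqref{eq:f1}, and their share is either $0$ or $\theta\le1/32$.

Choose $\psi_1,\dots,\psi_4\in\mathcal F$ whose images under $\Lambda$ form a basis, and apply the lemma to $-\sum_{l\le4}\Lambda(\psi_l)$. After merging repeated functions, we obtain $\psi_1,\dots,\psi_d\in\mathcal F$ with $d\le8$, and $\mu_l>0$, such that
\[
\sum_l\mu_l\Lambda(\psi_l)=0.
\]
Each $\psi_l''(u_0)$ is non-positive. Some $\psi_l$ has $\psi_l'(u_0)\ne0$, and for it $\psi_l''(u_0)<0$. We may thus scale the $\mu_l$ so that
\begin{equation}\label{eq:curv}
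u_0^2\sum_l\mu_l\psi_l''(u_0)=-1.
\end{equation}

Give the $l$th balancing player the halting price that defines $\psi_l$. Let $\psi_{l,\eta}$ be this player's function $f_j(c_j\,\cdot)$ at parameter $\eta$. Since $\mathcal F$ avoids the knots, for small $\eta$ this function is a polynomial with second derivative $\psi_l''(u_0)$ on a fixed neighbourhood of $u_0$. Also $\Lambda(\psi_{l,\eta})\to\Lambda(\psi_l)$, and $\Lambda(g_0)$ stays bounded. Keep $\mu_l(\eta)=\mu_l$ for $l>4$, and solve
\[
\sum_l\mu_l(\eta)\Lambda(\psi_{l,\eta})=\eta\big[(0,0,\eta/24,0)-\Lambda(g_0)\big]
\]
for the first four coefficients. Then $\mu_l(\eta)\to\mu_l>0$. Give the $l$th balancing player the positive weight $\mu_l(\eta)/\eta$. The game is now defined, and
\begin{equation}\label{eq:exact}
\Lambda(g)=(0,0,\eta/24,0).
\end{equation}

\smallskip
\emph{Step 5: the oscillation.} By \eqref{eq:curv}, the contribution of the balancing players differs from its tangent at $u_0$ by $-\eta y^2/2+o(\eta)$. Together with \eqref{eq:g0} and \eqref{eq:exact}, this yields
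\[
\frac{g(u_0e^{\eta y})}{\eta}\longrightarrow\Psi(y)=\frac1{24}-\frac{y^2}2+\int(y-x)_+\,d\nu(x).
\]
By periodicity, $\Lambda_1(g)=\Lambda_2(g)=0$ implies $S(t_1)=S(t_2)=0$. Let $t_a(y)$ be the date near $t_a$ at which $u=u_0e^{\eta y}$. Integrate $(e^{-\rho t}S)'=-e^{-\rho t}h^2g(u)$ from $t_a$, using $dt=\eta u\,dy/\dot u$. This gives, for $a=1,2$,
\begin{equation}\label{eq:lim}
\frac{S(t_a(y))}{\eta^2}\longrightarrow-\frac{P(y)}{u_0\,\dot u(t_a)},\qquad
P(y)=\frac y{24}-\frac{y^3}6+\frac12\int(y-x)_+^2\,d\nu(x).
\end{equation}

If $y$ lies in no block, then $x\mapsto(y-x)_+^2$ is a polynomial of degree at most two on each block. So $P(y)$ may be computed with $\nu_0$ in place of $\nu$. For $\nu_0$, direct summation gives
\[
\Psi(y)=\frac1{24}-\frac{(y-k)^2}2\qquad\text{when } k\in\mathbb Z,\ |y-k|\le\tfrac12.
\]
This function has integral zero between any integer and the adjacent half-integers. Since $P(y)=\int_0^y\Psi$, every good $k$ satisfies
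\[
P(k+\tfrac14)=\frac1{128},\qquad P(k+\tfrac34)=-\frac1{128}.
\]

Take $\eta$ so small that $S$ has the sign of the limit \eqref{eq:lim} at these finitely many points. Near $t_1$, the variable $y$ increases with time and $S$ has the sign of $-P$. Near $t_2$, it decreases with time and $S$ has the sign of $P$. In both passages, each good $k$ thus gives a date with $S<0$ followed by a date with $S>0$. There are at least $2r\ell(p-1)$ breakdowns.

\medskip
\textbf{Lower bound in (i).}
Assume $n>10$. Give the two farsighted players, indexed by $i=0,1$, the shares defined by $1-q_i=e^{\eta i}/(1+e^\eta)$. Use $n-10$ myopic grid players, indexed separately by $j=0,\dots,n-11$, with
\[
c_j=\frac{e^{-\eta(2j+1/2)}}{u_0(1+e^\eta)},\qquad \kappa_j=4.
\]
The corner $(i,j)$ contributes $\eta(y-2j-i-\frac12)_++O(\eta^2)$. No position is missing, so \eqref{eq:g0} holds with $\nu=\nu_0$ and $L=2(n-10)$.

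Carry out Step 4 with case (b) of Lemma \ref{le:cone} and the eight remaining myopic players. If some $\psi_l$ is the constant $1$, it is supplied by a farsighted player $i$ with $c_i=1/u_-$, whose weight is divided by $f_i(1)=(1-q_i)^2/2$. Unused players contribute constants as before. Step 5 now applies with all $L$ integers good, and gives $4(n-10)$ breakdowns.
\end{proof}

\begin{remark}
Each example rests on finitely many strict inequalities, so it survives small perturbations of the positive parameters. Its breakdowns are short, however, and its parameters are finely tuned. The theorem describes the worst case. The next result allows stable and unstable dates to be placed anywhere in the period.
\end{remark}

\subsection{Stability at prescribed dates}

\begin{theorem}\label{th:dates}
Let $\delta_1\ne\delta_2$, let $0\le t_1<\dots<t_k<T$, and let $S_1,\dots,S_k$ be real numbers. There is a game with two farsighted and at most $k$ myopic players in which $S(t_l)=S_l$ for every $l$.
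\end{theorem}

\begin{proof}
Let $\Lambda_l(\psi)=\int_{t_l}^\infty e^{-\rho(t-t_l)}h^2\psi(u(t))\,dt$. We first prove that these functionals are linearly independent. By periodicity,
\[
\sum_l\gamma_l\Lambda_l(\psi)=\int_0^TA(t)e^{-\rho t}h^2\psi(u(t))\,dt,\qquad
A(t)=\sum_l\gamma_le^{\rho t_l}\Big(\mathbf 1_{t\ge t_l}+\frac1{e^{\rho T}-1}\Big).
\]
In season $i$, equation \eqref{eq:u} shows that $|s_ih-1|$ is a positive multiple of $e^{s_it}$. Hence $e^{-\rho t}dt=C_i|s_ih-1|^{-1-\rho/s_i}|dh|$ with $C_i>0$. Let $t^{(i)}(h)$ be the inverse of $h$ in that season. If the combination vanishes on $C^1(I)$, then
\[
\sum_{i=1}^2A(t^{(i)}(h))\,C_i\,|s_ih-1|^{-1-\rho/s_i}=0
\]
for almost every $h$ in its range. As $h$ lies between $1/s_1$ and $1/s_2$, one of the two positive powers is strictly increasing and the other is strictly decreasing. They are not proportional on any interval. Since $A$ is a step function, it vanishes almost everywhere. Its jumps give $\gamma_l=0$ whenever $t_l>0$. The coefficient of a date $t_1=0$ then vanishes as well.

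Now take $q_1=3/4$ and $q_2=1/4$, with any weights and halting prices for these two players. Let $g_0$ be their contribution to $g$. The myopic kernel has $f(1)=1/8$ and satisfies condition (a) of Lemma \ref{le:cone}. So $(S_1,\dots,S_k)-\Lambda(g_0)$ is a combination, with positive coefficients, of at most $k$ vectors $\Lambda(f(c\,\cdot))$. Add one myopic player for each term and apply Lemma \ref{le:S}.
\end{proof}

In particular, for every finite set of test dates, some game is stable at all of them and unstable at another date.

\subsection{Time-consistency in the three-player game}

Let $n=3$, $0<q_1\le q_2$ and $q_3=0$. We use Petrosyan's notion of strong time-consistency, in the form given in \citep{WTY}.

\begin{myDef}
The principle $Z$ is \textbf{strongly time-consistent} if $Z(t)\ne\emptyset$ for all $t$, and every $\zeta\in Z(0)$ has an imputation distribution procedure $w$ such that $\zeta=\int_0^\infty e^{-\rho s}w(s)\,ds$ and
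\[
\int_0^te^{-\rho s}w(s)\,ds+e^{-\rho t}Z(t)\subset Z(0)\qquad\text{for all } t\ge0.
\]
\end{myDef}

\begin{proposition}\label{pr:strong}
Let
\[
x^*=\begin{cases}q_2-\sqrt{q_2(1-3q_1)},& q_1\le1/3,\\ 2q_1,& 1/3\le q_1\le1/2.\end{cases}
\]
If $c_3u_-\ge x^*$, then $Z$ is strongly time-consistent for all values of $c_1,c_2$ and all weights. This includes every game with interior emissions. If $c_3u_+<x^*$ and $\kappa_3$ is large enough, then $Z(t)$ is empty at every date.
\end{proposition}

Since $u_+/u_-$ can be arbitrarily close to $1$, no constant smaller than $x^*$ works for all environments.

\begin{proof}
For $j=1,2$ and $q_j\le x\le1$, we have $f_j(x)=(x-q_j)(2-q_j-x)/2$. Hence $f_1,f_2\ge0$ everywhere. Next,
\[
2f_3(x)=\begin{cases}-x^2,&0\le x\le q_1,\\ q_2(1-3q_1)-(q_2-x)^2,&q_1\le x\le q_2,\\ (q_2-q_1)^2-(1-x)_+^2,&x\ge q_2.\end{cases}
\]
So $f_3<0$ on $(0,x^*)$ and $f_3\ge0$ on $[x^*,\infty)$, where $x^*\le1$. If $c_3u_+<x^*$, a large $\kappa_3$ makes $g$ negative on $I$, which proves the last assertion.

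If $c_3u_-\ge x^*$, then $g\ge0$ on $I$. By \eqref{eq:S}, $0\le e^{-\rho t}S(t)\le S(0)$. The elements of $Z(t)$ are the vectors $D(t)+\alpha S(t)$, where $\alpha$ is a probability vector. Given $\zeta=D(0)+\alpha S(0)$, put $\zeta(t)=D(t)+\alpha S(t)$ and use the procedure $w=\rho\zeta(t)-\dot\zeta(t)$ of \citep{PZ}. Its discounted integral is $\zeta$, because $\zeta(t)$ is bounded and Lipschitz. For any probability vector $\alpha'$,
\begin{multline*}
\int_0^te^{-\rho s}w\,ds+e^{-\rho t}\big(D(t)+\alpha'S(t)\big)\\
=D(0)+\alpha\big(S(0)-e^{-\rho t}S(t)\big)+\alpha'e^{-\rho t}S(t).
\end{multline*}
The coefficients of $\alpha$ and $\alpha'$ are non-negative and sum to $S(0)$. So this vector lies in $Z(0)$.
\end{proof}

A related strongly time-consistent solution for two players is given in \citep{GP}.

\begin{remark}
Proposition \ref{pr:strong} differs from \citep{WTY} on two points. First, with interior emissions, non-emptiness needs no further condition. The condition in their Proposition 1 is derived from the identity $\int_t^\infty e^{-\rho s}F\,ds=e^{-\rho t}\int_0^\infty e^{-\rho s}F\,ds$ for $T$-periodic $F$, which periodicity guarantees only at multiples of $T$. Second, their Section 5.2 concludes that $Z$ is not strongly time-consistent, from the claim that $S(0)-e^{-\rho t}S(t)<0$ for small $t$. That calculation omits the effect of restarting the deviation trajectories at date $t$. By \eqref{eq:S}, the difference equals $\int_0^te^{-\rho s}h^2g(u)\,ds\ge0$.
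\end{remark}

Once the myopic player's halting price is low, even three players give counterexamples. A \emph{frozen game} is the game with $\delta\equiv\delta_1$ or $\delta\equiv\delta_2$. By Lemma \ref{le:S}, its surplus is the constant $g(s_i)/(\rho s_i^2)$.

\begin{proposition}\label{pr:par}
For every environment with $\delta_1\ne\delta_2$, each of the following occurs in some three-player game with $q_1=q_2=1/2$:
\begin{itemize}
\item[(i)] the grand coalition is stable in both frozen games, but at no date of the seasonal game;
\item[(ii)] it is unstable in both frozen games, but $Z$ is strongly time-consistent in the seasonal game;
\item[(iii)] it is stable at both switching dates, but unstable at another date.
\end{itemize}
\end{proposition}

\begin{proof}
Choose $A\in(s_-,u_-)$ and $B\in(u_+,s_+)$. The kernel $f_3$ is given by \eqref{eq:half}. All formulas for $g$ below hold on $[s_-,s_+]$.

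(i) Take $c_1=c_2=1/s_-$, $\kappa_1=\kappa_2=4A^2$, $c_3=1/(A+B)$ and $\kappa_3=2(A+B)^2$. Then
\[
g(u)=A^2-\min\big(u,(A+B-u)_+\big)^2.
\]
This is negative on $(A,B)\supset I$ and positive at $s_\pm$.

(ii) The function $F(x)=f_1(x)/x^2$ vanishes on $(0,1/2]$. It equals $(x-\frac12)(\frac32-x)/(2x^2)$ on $[1/2,1]$, and $1/(8x^2)$ afterwards. So it increases strictly on $[1/2,3/4]$, and is positive and strictly decreasing on $[3/4,\infty)$. By the intermediate value theorem, some $c$ satisfies $cA<3/4<cB$ and $F(cA)=F(cB)>0$. Take $c_1=c_2=c$, $\kappa_1=\kappa_2=1$, $c_3=1/(2s_+)$ and $\kappa_3=4c^2F(cA)/c_3^2$. Then
\[
g(u)=2c^2u^2\big(F(cu)-F(cA)\big),
\]
which is positive on $I$ and negative at $s_\pm$. The proof of strong time-consistency in Proposition \ref{pr:strong} used only $g\ge0$ on $I$.

(iii) Take $c_1=c_2=1/s_-$, $\kappa_1=\kappa_2=4$ and $c_3=1/(2s_+)$. Then
\[
S(t)=G(t)-\frac{\kappa_3c_3^2}{2\rho},\qquad G(t)=\int_t^\infty e^{-\rho(s-t)}h^2\,ds.
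\]
The periodic function $G$ is $C^1$, with $\dot G=\rho G-h^2$. The average $\rho G$ lies strictly between the extreme values of $h^2$, which are attained at the switching dates. So $\dot G\ne0$ at those dates, and neither of them minimizes $G$. Choose $\kappa_3$ so that $\kappa_3c_3^2/(2\rho)$ is slightly larger than $\min G$.
\end{proof}

\section{Numerical illustration}

We use the environment of \citep{WTY}: $\delta_1=0.45$, $\delta_2=0.9$, $T=1$, $\tau=0.5$ and $\rho=0.3$. Then $s_1=0.75$, $s_2=1.2$, $u_-\approx0.9222$ and $u_+\approx1.0297$. Let $q=(\frac12,\frac12,0)$ and $\xi=(1,1,1)$.

For $a=(1,\frac12,\frac14)$ and $b=(2,4,2)$, we have $g(u)=\frac38-\frac12\min(u,2-u)^2$ on $[s_1,s_2]$. The frozen games have surpluses of about $0.556$ and $0.127$. However, $g<-0.05$ on $I$, so the seasonal game is unstable at every date.

For $a=(1,1,\frac14)$ and $b=(\frac34,\frac34,\frac65)$, we have $g(u)=-0.75+1.5u-0.7425u^2$ on $[s_1,s_2]$. Both frozen games are unstable, since $g(s_1)\approx-0.043$ and $g(s_2)\approx-0.019$. But $g$ is concave there and positive at $0.922$ and $1.030$, so $Z$ is strongly time-consistent in the seasonal game. In both examples, the myopic player produces nothing in the grand coalition.

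In this environment $u_+/u_-<7/6$. For all $4\le m\le n$, Theorem \ref{th:main} therefore gives $W(n,m)=2(m-1)n+O(m^{3/2})$.

\section{Conclusion}

With interior emissions, the seasons have no effect on whether the grand coalition is stable, and the three-player principle is always strongly time-consistent. When production can halt, the same two seasons can cause $2n^2-O(n^{3/2})$ breakdowns per period, and this is asymptotically the largest possible number. Neither the frozen games nor a fixed finite set of dates then decide whether cooperation lasts.

The exact value of $W(n,m)$ remains open. It would also be useful to know how many breakdowns are possible when the ratios between the players' parameters are bounded.

\end{document}
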